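# Two Extra Dimensions Make Local Search Reliable in Multidimensional Scaling of Arbitrary Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional scaling is often carried out by local search on the squared stress, a nonconvex quartic. When the data are the exact distances of points in $\mathbb R^r$, searching in dimension $r+1$ is known to remove all spurious local minima. The case of noisy or non-Euclidean data was left open. We settle it for complete data. For every dissimilarity matrix, each second-order critical point in dimension $r+2$ has at most three times the squared stress of the best $r$-dimensional configuration. In dimension $r+m$ with $m\ge3$, the factor falls to $1+1/(m^2-4)$. These factors do not depend on $r$, on the number of points or on the geometry of the data. With one extra dimension no constant factor is possible, and the order $1/m^2$ cannot be improved uniformly in $r$. We also show that every second-order critical point recovers a noisy configuration at the parametric rate, without regularization. Finally, a preconditioned descent method attains the factor $1+\varepsilon$ with $O(\varepsilon^{-1/2})$ extra dimensions in a polynomial number of iterations.

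## 1 Introduction

This paper determines how many extra dimensions local search needs in order to fit Euclidean distances to an arbitrary table of dissimilarities. The existing landscape theory assumes that the table can be fitted exactly. That assumption fails in both main uses of multidimensional scaling. In localization the measurements are noisy, and in dimensionality reduction the data do not lie in the target dimension. We first describe the fitting problem, then review the landscape results for exact data and the available error bounds. We close the section with our contributions and notation.

### 1.1 Fitting Euclidean Distances to Dissimilarities

Let $\Delta$ be a symmetric $n\times n$ matrix with zero diagonal, whose entries are regarded as squared dissimilarities. A configuration is a matrix $Z\in\mathbb R^{n\times k}$ with rows $z_1,\dots,z_n$. Its Euclidean distance matrix (EDM) has entries $D(Z)_{il}=\|z_i-z_l\|^2$. The squared stress, or s-stress (Takane et al., 1977), and its optimal value in dimension $r$ are
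$$
F(Z):=\tfrac14\|D(Z)-\Delta\|^2,\qquad \mathrm{OPT}_r:=\min_{X\in\mathbb R^{n\times r}}F(X), \tag{1}
$$
where $\|\cdot\|$ is the Frobenius norm.

Least-squares distance fitting is NP-hard already on the line (Cayton and Dasgupta, 2006). Classical multidimensional scaling (cMDS) is easy to compute, but it optimizes a different criterion, and its s-stress can even grow with the dimension (Sonthalia et al., 2021). It is therefore common to minimize $F$ by local search. Such methods can only be expected to reach a second-order critical point, where the gradient vanishes and the Hessian is positive semidefinite.

### 1.2 Landscape Results for Exact Distances

Suppose that $\Delta=D(X)$ for some $X\in\mathbb R^{n\times r}$. Song et al. (2025) and Criscitiello et al. (2026) showed that $F$ can have spurious local minima when $k=r$. The latter authors proved that these disappear once $k\gtrsim r+\sqrt{rn}$, and conjectured that $k=r+1$ is enough. Criscitiello (2026) lowered the requirement to $k\ge2(r+1)$, and Yan and Zhao (2026) proved the conjecture.

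All of these theorems concern exact data. Criscitiello et al. (2026, Appendix E) report numerical evidence that extra dimensions continue to help under noise. Yan and Zhao (2026, Section 9) list noisy data and a quantitative version among the questions that their proof does not cover.

### 1.3 Error Bounds in Distance Estimation and Low-Rank Recovery

Error bounds for noisy distances are known for convex estimators with a trace penalty (Ding and Qi, 2014; Zhang et al., 2016). These estimators optimize over $n\times n$ matrices, and their analysis gives no information on the local minima of (1).

For factored matrix sensing, all second-order critical points can be controlled under a restricted isometry property (Bhojanapalli et al., 2016; Zhang, 2021). The distance map does not have this property, since its isometry constant is at least $1-4/(n+2)$ (Criscitiello et al., 2026).

Two further guarantees are additive. Mei et al. (2017) bound the suboptimality of local optima of factored Max-Cut-type programs by $1/(k-1)$ times the range of the objective. Anderson et al. (2025) give an approximation scheme for fitting unsquared distances that needs no extra dimension, with an error proportional to the squared norm of the data. Additive errors of this kind do not shrink when the data are nearly embeddable.

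### 1.4 Main Contributions

Throughout, $r\ge1$ is the dimension of the competitor and $k=r+m$ is the dimension of the search. The configuration that is returned lies in $\mathbb R^k$.

**(i) Bounds for all second-order critical points.** For every $\Delta$ and every $m\ge2$, each second-order critical point satisfies $F(Z)\le\alpha_m\mathrm{OPT}_r$, where
$$
\alpha_2:=3,\qquad \alpha_m:=1+\frac1{m^2-4}\quad(m\ge3). \tag{2}
$$
This is Theorem 5. Theorem 6 bounds the estimation error by $14\sqrt{r+1}$ times the spectral norm of the noise. Neither result assumes incoherence, good conditioning or bounded distances.

**(ii) Matching lower bounds.** For $m=1$, the ratio $F(Z)/\mathrm{OPT}_r$ is unbounded over local minima, for every $r$. Exact data thus need one extra dimension, while a guarantee that is uniform over noisy data needs two. For $r>m$, the ratio can be as large as $1+1/(18m^2)$ (Theorem 8).

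**(iii) A polynomial method.** A quantitative form of the argument shows that preconditioned local search, started from cMDS, reaches $(\alpha_m+\varepsilon)\mathrm{OPT}_r$ in $\mathrm{poly}(n,1/\varepsilon)$ iterations (Theorem 9). There is no additive term, and the iteration bound does not depend on the entries of $\Delta$.

### 1.5 Organization and Notation

Section 2 gives the background. Section 3 presents the matrix inequality on which the analysis rests, and Section 4 derives the error bounds. Section 5 treats the choice of the dimension and the algorithm. Section 6 concludes. The proofs are in the appendices.

**Notation.** Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices with the trace inner product. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\circ$ is the entrywise product. A matrix is *hollow* if its diagonal is zero. We write $\mathbf 1$ for the vector of ones and $J:=I-\mathbf 1\mathbf 1^T/n$. A configuration is *centered* if $Z^T\mathbf 1=0$. The eigenvalues of $Z^TZ$ are $\lambda_1\le\dots\le\lambda_k$.

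For $K\in\mathcal S^n$, put
$$
|K|_t:=\max\{\langle K,C\rangle:\ C\succeq0,\ \operatorname{rank}C\le t,\ \|C\|\le1\}.
$$
This is the Euclidean norm of the positive parts of the $t$ largest eigenvalues of $K$. It is subadditive and monotone in the semidefinite order.

## 2 Background

This section has two parts. The first recalls the link between distance matrices and Gram matrices. The second states the optimality conditions for (1).

### 2.1 Double Centering and cMDS

For $G\in\mathcal S^n$ with diagonal vector $\operatorname{diag}(G)$, define
$$
\mathcal H(G):=G-\tfrac12\big(\operatorname{diag}(G)\mathbf 1^T+\mathbf 1\operatorname{diag}(G)^T\big).
$$
The matrix $\mathcal H(G)$ is hollow, it equals $G$ when $G$ is hollow, and $D(Z)=-2\mathcal H(ZZ^T)$. The next lemma expresses the orthogonal splitting of a hollow matrix into its doubly centered part and a remainder of rank at most two (see Ding and Qi, 2014, Section 2.1).

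**Lemma 1.** *Let $G\in\mathcal S^n$.*

*(a) We have $\|\mathcal H(G)\|\le2\sqrt n\,\|G\|$.*

*(b) If $G\mathbf 1=0$, then $\|G\|\le\|\mathcal H(G)\|$.*

*(c) If $G$ is hollow, then $\mathcal H(JGJ)=G$.*

Part (a) is the triangle inequality. Part (b) follows from $J\mathcal H(G)J=G$. For part (c), note that $G-JGJ$ has the form $v\mathbf 1^T+\mathbf 1v^T$ and that $\mathcal H$ annihilates such matrices.

Let $B:=-\frac12J\Delta J$. By Lemma 1(c),
$$
F(Z)=\|\mathcal H(B-ZZ^T)\|^2. \tag{3}
$$
In comparison, cMDS minimizes $\|B-ZZ^T\|^2$, which it does by keeping the leading positive eigenvalues of $B$.

### 2.2 Critical Points of the S-Stress

Given $Z$, define the residual, its norm and the stress matrix by
$$
R:=\tfrac12(D(Z)-\Delta),\qquad \varphi:=\|R\|=\sqrt{F(Z)},\qquad W:=R-\operatorname{Diag}(R\mathbf 1).
$$
For all $G\in\mathcal S^n$ and $U\in\mathbb R^{n\times k}$ we have
$$
\langle R,\mathcal H(G)\rangle=\langle W,G\rangle,\qquad
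F(Z+U)=\|R-\mathcal H(UZ^T+ZU^T)-\mathcal H(UU^T)\|^2. \tag{4}
$$
Put $\|U\|_Z^2:=\|UZ^T\|^2+\varphi\|U\|^2$. For $\tau\ge0$, we call $Z$ *$\tau$-critical* if, for all $U$,
$$
|\langle WZ,U\rangle|\le\tau\varphi\|U\|_Z, \tag{5}
$$
$$
\langle W,UU^T\rangle\le\tfrac12\|\mathcal H(UZ^T+ZU^T)\|^2+\tau\|U\|_Z^2. \tag{6}
$$
Expanding (4) shows that the $0$-critical points are exactly the second-order critical points. They include all local minimizers. Since $F$ is invariant under translations, we may always take them to be centered.

## 3 A Matrix Inequality at Critical Points

The stress matrix $W$ has a diagonal that can be much larger than the residual $R$. The inequality of this section bounds $W$ from above without reference to that diagonal. We state it first and then explain its meaning.

### 3.1 Description

A *sine matrix of order $q$* is a matrix $S\in\mathcal S^n$ with entries
$$
S_{il}=1-\langle\pi_i,\pi_l\rangle^2
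$$
for some unit vectors $\pi_1,\dots,\pi_n\in\mathbb R^q$. Every sine matrix is hollow.

**Proposition 2.** *Suppose that $Z$ satisfies (6). For each $2\le q\le k$ there is a sine matrix $S_q$ of order $q$ such that*
$$
(q-1)W\preceq\Big((1+\tau)\sum_{j\le q}\lambda_j+\tau(q-1)\varphi\Big)I+R\circ S_q. \tag{7}
$$

The last term can be measured in either of two norms.

**Lemma 3.** *If $S$ is a sine matrix of order $q$ and $K\in\mathcal S^n$, then*
$$
|K\circ S|_t\le\sqrt{1-1/q}\,\|K\|\qquad\text{and}\qquad|K\circ S|_t\le2\sqrt t\,\|K\|_2 .
$$

### 3.2 Interpretation

For the cMDS criterion, second-order criticality implies $B-ZZ^T\preceq\lambda_1I$. No unused direction is then worth more than the weakest direction in use.

With $\tau=0$, inequality (7) is a substitute for this property. After division by $q-1$, its first term is slightly larger than the mean of the $q$ smallest eigenvalues of $Z^TZ$. Its second term has norm at most $\varphi/(q-1)$. The order $q$ is ours to choose. If a competitor of dimension $r$ brings in $t$ new directions, then $Z$ has $m+t$ directions to spare, and we take $q=m+t$.

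The proof moves each point tangentially to a sphere and sums over a basis of directions. This averaging device comes from the analysis of factored semidefinite programs (Bandeira et al., 2016; Mei et al., 2017). We apply it only within the $q$ weakest principal axes of $Z$. The objective here is quadratic in $ZZ^T$, which produces an additional third-moment term. A symmetry argument absorbs that term.

## 4 Error Bounds for Arbitrary Dissimilarities

The first step converts inequalities of the form (7) into a comparison with an arbitrary configuration of dimension $r$. It uses only linear algebra.

**Proposition 4.** *Let $k=r+m$ with $m\ge2$. Let $Z\in\mathbb R^{n\times k}$, and let $W\in\mathcal S^n$ be any matrix with $WZ=0$. Suppose that, for $m<q\le k$, there are $K_q\in\mathcal S^n$ with*
$$
(q-1)W\preceq\Big(\sum_{j\le q}\lambda_j\Big)I+K_q.
$$
*Then, for every $X\in\mathbb R^{n\times r}$ and $\theta\ge1$, the matrix $E:=XX^T-ZZ^T$ satisfies*
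$$
2\langle W,E\rangle-\theta\|E\|^2\le\max_{1\le t\le r}\ \frac{\theta\,|K_q|_t^2}{\theta^2(q-1)^2-tq},\qquad q:=m+t. \tag{8}
$$

The condition $m\ge2$ gives $tq\le q(q-2)$, so every denominator in (8) is at least one. Combining the two propositions with the first bound of Lemma 3 yields the main result.

**Theorem 5.** *Let $\Delta\in\mathcal S^n$ be any hollow matrix, and let $m\ge2$. Every second-order critical point $Z\in\mathbb R^{n\times(r+m)}$ of $F$ satisfies*
$$
F(Z)\le\alpha_m\,\mathrm{OPT}_r,
$$
*with $\alpha_m$ given by (2).*

For example, every local minimum in dimension $r+3$ is within 20% of the best fit in dimension $r$, and every local minimum in dimension $r+11$ is within 1%. For a fixed $Z$, the theorem applies to all $r\le k-2$ at once.

When $\Delta$ is an EDM plus noise, the value $\mathrm{OPT}_r$ consists mostly of noise. The quantity of interest is then the distance to the true EDM. The second bound of Lemma 3 controls it.

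**Theorem 6.** *Let $\Delta\in\mathcal S^n$ be hollow, and let $k\ge r+2$. Every second-order critical point $Z\in\mathbb R^{n\times k}$ and every $X\in\mathbb R^{n\times r}$ satisfy*
$$
\|D(Z)-D(X)\|\le14\sqrt{r+1}\,\|\Delta-D(X)\|_2. \tag{9}
$$

Suppose that a symmetric hollow matrix has independent, mean-zero entries above the diagonal, with sub-Gaussian norms at most $\sigma$. Its spectral norm is then at most $C\sigma\sqrt n$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). This gives the following consequence.

**Corollary 7.** *Let $X\in\mathbb R^{n\times r}$, and let $\Delta-D(X)$ be such a random matrix. With probability at least $1-4e^{-n}$, every second-order critical point $Z$, in every dimension $k\ge r+2$, satisfies*
$$
\frac1{n^2}\|D(Z)-D(X)\|^2\le C\,\frac{\sigma^2r}{n},
$$
*where $C$ is a universal constant.*

This is the parametric rate, because a configuration in $\mathbb R^r$ has about $nr$ free parameters. The bound does not grow with $k$. Hence one needs only an upper bound on $r$, and there is no penalty parameter to tune.

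## 5 Choice of the Dimension and the Algorithm

The only parameter of the model is the number $m$ of extra dimensions. We first show that its role in Theorem 5 is the correct one. We then give a method that attains the guarantee.

### 5.1 Optimality of the Number of Extra Dimensions

**Theorem 8.**

*(a) For every $r\ge1$ and $0<\eta<1/2$, there exist $n$, an EDM $\Delta$, a configuration $X\in\mathbb R^{n\times r}$ and a local minimizer $Z\in\mathbb R^{n\times(r+1)}$ of $F$ with*
$$
F(X)=6\eta^2,\qquad F(Z)\ge6 .
$$

*(b) For every $r\ge2$ and $m\ge2$, there exist $n$, a hollow $\Delta\in\mathcal S^n$ with nonnegative entries and a local minimizer $Z\in\mathbb R^{n\times(r+m)}$ with $F(Z)>0$ and*
$$
F(Z)\ge\Big(1+\frac{\min\{r-1,m\}}{18m^3}\Big)\mathrm{OPT}_r .
$$

Part (a) shows that Theorems 5 and 6 both fail for $m=1$, even with constants that depend on $r$. The size $n$ of the example grows as $\eta\to0$, so there is no conflict with the theorem of Yan and Zhao (2026) for exact data.

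Part (b) and Theorem 5 show that the worst ratio is $1+\Theta(1/m^2)$ whenever $r>m$. To guarantee the factor $1+\varepsilon$ at all local minima and for all $r$, it is therefore necessary and sufficient to use $\Theta(\varepsilon^{-1/2})$ extra dimensions.

### 5.2 A Preconditioned Descent Method

The norm $\|\cdot\|_Z$ corresponds to the preconditioner $Z^TZ+\sqrt{F(Z)}\,I$, which Zhang et al. (2021) used for overparameterized matrix factorization. It makes conditions (5) and (6) independent of the scale of the data.

**Algorithm 1.** Choose $\tau\in(0,1]$. Let $Z$ be the cMDS configuration in dimension $k$. Repeat the following steps at most $\lceil400n^2\tau^{-3}\log(4n)\rceil$ times, and return $Z$.

- **Step 1.** If $F(Z)=0$ or $Z$ is $\tau$-critical, stop.
- **Step 2.** Find $U$ that violates (5) or (6). Scale it so that $\|U\|_Z=\varphi$ and $\langle WZ,U\rangle\ge0$.
- **Step 3.** Replace $Z$ by $J\big(Z+\frac{\tau}{20n}U\big)$.

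Condition (5) is tested by the direction $U=WZ(Z^TZ+\varphi I)^{-1}$. Condition (6) is a symmetric eigenvalue problem of size $nk$. We assume exact arithmetic.

**Theorem 9.** *There is a universal constant $C_0\ge1$ with the following property. Let $m\ge2$, $k=r+m\le n$ and $0<\varepsilon\le1$, and set $\tau=(\varepsilon/(C_0n^2))^2$. For every hollow $\Delta\in\mathcal S^n$, Algorithm 1 returns $Z$ with*
$$
F(Z)\le(\alpha_m+\varepsilon)\,\mathrm{OPT}_r .
$$

We have not tried to optimize the degree of the polynomial in the iteration bound.

## 6 Conclusions

We asked whether the benefit of extra dimensions for the s-stress survives when the data cannot be fitted exactly. It does, but the threshold moves from one extra dimension to two. From that point on, every second-order critical point competes with the best low-dimensional fit, and the worst relative excess decays like $1/m^2$.

Some questions remain. For $m$ much larger than $r$, our bounds on the excess are of orders $r/m^3$ and $1/m^2$, and we do not know which is correct. Our proofs also require complete data, equal weights and squared distances. They do not cover missing entries or the unsquared stress.

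## Appendix A. Proof of Proposition 2

Rotate $Z$ so that $Z^TZ=\operatorname{Diag}(\lambda_1,\dots,\lambda_k)$, and put $\Lambda:=\operatorname{Diag}(\lambda_1,\dots,\lambda_q)$. Let $p_i\in\mathbb R^q$ consist of the first $q$ coordinates of $z_i$. Write $p_i=\|p_i\|\pi_i$ with $\pi_i$ a unit vector, chosen arbitrarily when $p_i=0$. Define
$$
\Pi_i:=I-\pi_i\pi_i^T,\qquad\rho_{il}:=\langle\pi_i,\pi_l\rangle,\qquad(S_q)_{il}:=1-\rho_{il}^2.
$$

Fix $x\in\mathbb R^n$. For each standard basis vector $g$ of $\mathbb R^q$, let $U_g$ have rows $u_i=(x_i\Pi_ig,\,0)\in\mathbb R^k$. Since $\langle u_i,z_i\rangle=0$, the matrix $U_gZ^T+ZU_g^T$ is hollow, and $\mathcal H$ leaves it unchanged. Thus (6) becomes
$$
\langle W,U_gU_g^T\rangle\le\|U_gZ^T\|^2+\sum_{i,l}\langle u_i,z_l\rangle\langle u_l,z_i\rangle+\tau\|U_g\|_Z^2. \tag{10}
$$
We sum each term over $g$.

*The left side.* We have $\operatorname{tr}(\Pi_i\Pi_l)=q-1-(S_q)_{il}$. Also $W\circ S_q=R\circ S_q$, because $S_q$ is hollow. Therefore
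$$
\sum_g\langle W,U_gU_g^T\rangle=x^T\big((q-1)W-R\circ S_q\big)x.
$$

*The first and last terms on the right.* Let $\beta:=\sum_ix_i^2\,\pi_i^T\Lambda\pi_i\ge0$. Then
$$
\sum_g\|U_gZ^T\|^2=\|x\|^2\operatorname{tr}\Lambda-\beta,\qquad\sum_g\|U_g\|^2=(q-1)\|x\|^2.
$$

*The middle term on the right.* Since $\langle\Pi_i\pi_l,\Pi_l\pi_i\rangle=\rho_{il}^3-\rho_{il}$, the sum over $g$ equals
$$
\sum_{i,l}x_ix_l\|p_i\|\|p_l\|(\rho_{il}^3-\rho_{il})=\|T\|^2-\Big\|\sum_ix_ip_i\Big\|^2,
$$
where $T:=\sum_ix_i\|p_i\|\,\pi_i\otimes\pi_i\otimes\pi_i$ is a symmetric tensor.

We claim that $\|T\|^2\le\beta$. The entry $T_{abc}$ is the inner product of the $a$-th column of $Z$ with the vector $(x_i\pi_{ib}\pi_{ic})_{i\le n}$. By symmetry, it vanishes if any of $\lambda_a,\lambda_b,\lambda_c$ is zero, so we omit those indices. The columns of $Z$ are orthogonal, and Bessel's inequality gives
$$
\sum_a\frac{T_{abc}^2}{\lambda_a}\le\sum_ix_i^2\pi_{ib}^2\pi_{ic}^2 .
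$$
Multiply by $\lambda_b$, sum over $b$ and $c$, and use the symmetry of $T$. This yields
$$
\beta\ge\sum_{a,b,c}\frac{\lambda_b}{\lambda_a}T_{abc}^2=\sum_{a,b,c}\frac12\Big(\frac{\lambda_b}{\lambda_a}+\frac{\lambda_a}{\lambda_b}\Big)T_{abc}^2\ge\|T\|^2,
$$
as claimed.

Summing (10) over $g$ now gives
$$
x^T\big((q-1)W-R\circ S_q\big)x\le\big((1+\tau)\operatorname{tr}\Lambda+\tau(q-1)\varphi\big)\|x\|^2.
$$
The matrix $S_q$ does not depend on $x$, so (7) follows. ∎

## Appendix B. Proof of Lemma 3

Let $Q_{il}:=\langle\pi_i,\pi_l\rangle^2=1-S_{il}$. The identity
$$
Q_{il}-1/q=\langle\pi_i\pi_i^T-I/q,\ \pi_l\pi_l^T-I/q\rangle
$$
shows that $Q\succeq\mathbf 1\mathbf 1^T/q$. If $C\succeq0$, then $C\circ C\succeq0$ by the Schur product theorem. Using $0\le S_{il}\le1$, we obtain
$$
\|S\circ C\|^2\le\langle S,C\circ C\rangle=\|C\|^2-\langle Q,C\circ C\rangle\le(1-1/q)\|C\|^2.
$$
The first bound follows from $\langle K\circ S,C\rangle=\langle K,S\circ C\rangle$.

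For the second bound, multiply the inequalities $-\|K\|_2I\preceq K\preceq\|K\|_2I$ entrywise by $Q$, which is positive semidefinite with unit diagonal. This gives $\|K\circ Q\|_2\le\|K\|_2$. Hence $\|K\circ S\|_2\le2\|K\|_2$, and the bound follows. ∎

## Appendix C. Proof of Proposition 4

Put $Y:=ZZ^T$. Since $\langle W,Y\rangle=0$,
$$
\begin{aligned}
2\langle W,E\rangle-\theta\|E\|^2&=\theta\big(2\langle Y+W/\theta,\,XX^T\rangle-\|XX^T\|^2-\|Y\|^2\big)\\
&\le\theta\big(|Y+W/\theta|_r^2-\|Y\|^2\big).
\end{aligned}
$$
Because $WY=0$, the positive eigenvalues of $Y+W/\theta$ are those of $Y$ together with those of $W/\theta$. At most $r$ of them contribute to $|Y+W/\theta|_r$. Say that $t$ of these come from $W/\theta$, so that at most $r-t$ come from $Y$. With $q=m+t$ and $L^2:=\sum_{j\le q}\lambda_j^2$, we obtain
$$
2\langle W,E\rangle-\theta\|E\|^2\le\theta\big(|W|_t^2/\theta^2-L^2\big). \tag{11}
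$$

If $t=0$, the right side is nonpositive and (8) holds. If $t\ge1$, the hypothesis gives
$$
(q-1)|W|_t\le\sqrt t\sum_{j\le q}\lambda_j+|K_q|_t\le\sqrt{tq}\,L+|K_q|_t .
$$
Let $d:=\theta^2(q-1)^2-tq\ge1$. By the Cauchy–Schwarz inequality,
$$
(q-1)^2|W|_t^2\le(tq+d)\Big(L^2+\frac{|K_q|_t^2}{d}\Big).
$$
Since $tq+d=\theta^2(q-1)^2$, this says that $|W|_t^2/\theta^2-L^2\le|K_q|_t^2/d$. Substituting in (11) proves (8). ∎

## Appendix D. Proof of Theorem 5

Let $X\in\mathbb R^{n\times r}$, and take both $X$ and $Z$ to be centered. Put
$$
E:=XX^T-ZZ^T,\qquad A:=\mathcal H(E)=\tfrac12\big(D(Z)-D(X)\big),\qquad e:=\|A\|.
$$
The residual of $X$ is $R-A$. Hence
$$
F(Z)-F(X)=2\langle R,A\rangle-e^2,\qquad e\le\sqrt{F(Z)}+\sqrt{F(X)}. \tag{12}
$$
By (4) and Lemma 1(b), we have $\langle R,A\rangle=\langle W,E\rangle$ and $e\ge\|E\|$. Propositions 2 and 4 therefore give, for every $\theta\ge1$,
$$
2\langle R,A\rangle-\theta e^2\le\max_{1\le t\le r}\frac{\theta\,|R\circ S_q|_t^2}{\theta^2(q-1)^2-tq},\qquad q=m+t. \tag{13}
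$$
By Lemma 3, $|R\circ S_q|_t^2\le(1-1/q)F(Z)$. We consider two cases.

**Case 1: $m\ge3$.** Take $\theta=1$. The denominator in (13) is $q(m-2)+1$. Since $q\ge m+1$,
$$
\frac{q(m-2)+1}{1-1/q}=(m-2)q+(m-1)+\frac{m-1}{q-1}\ge m^2-3.
$$
Thus $F(Z)-F(X)\le F(Z)/(m^2-3)$, which rearranges to $F(Z)\le\alpha_mF(X)$.

**Case 2: $m=2$.** Take $\theta=1.1$. Now $tq=(q-1)^2-1$, and each term on the right of (13) is at most $F(Z)$ times
$$
\frac{1.1\,(1-1/q)}{0.21(q-1)^2+1}.
$$
This equals $2.2/5.52<0.4$ when $q=3$, and it is at most $1.1/2.89<0.4$ when $q\ge4$. By (12),
$$
F(Z)-F(X)\le0.4\,F(Z)+0.1\,e^2. \tag{14}
$$
Suppose that $F(X)<F(Z)/3$. Then (12) gives $e^2<(1+1/\sqrt3)^2F(Z)<2.5F(Z)$. The right side of (14) is then below $0.65F(Z)$, while the left side exceeds $\frac23F(Z)$. This is a contradiction, so $F(Z)\le3F(X)$. ∎

## Appendix E. Proof of Theorem 6

We keep the notation of Appendix D. Put $N:=R-A=\frac12(D(X)-\Delta)$ and $\nu:=\|N\|_2$. We must show that $e\le14\sqrt{r+1}\,\nu$.

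Applying the two bounds of Lemma 3 to $A$ and $N$ respectively gives
$$
|R\circ S_q|_t\le\sqrt{1-1/q}\;e+2\sqrt t\,\nu.
$$
Take $\theta=3/2$ in (13). Since $t\le q-2$,
$$
\frac{\theta^2(q-1)^2-tq}{\theta}\ge d_q:=\frac56(q-1)^2+\frac23 .
$$
We have $d_3=4$ and $d_q>8$ for $q\ge4$, so $(1-1/q)/d_q\le1/6$. Also $d_q-4(q-2)=(q-3)(5q-19)/6\ge0$ for all integers $q\ge3$, so $t/d_q\le1/4$. Hence (13) implies
$$
\tfrac12e^2+2\langle N,A\rangle\le\big(e/\sqrt6+\nu\big)^2. \tag{15}
$$

The matrix $A$ is the sum of $XX^T$, the negative semidefinite matrix $-ZZ^T$, and a matrix of the form $v\mathbf 1^T+\mathbf 1v^T$. It therefore has at most $r+1$ positive eigenvalues. It is also hollow, so its trace is zero and its nuclear norm is twice the sum of those eigenvalues. It follows that
$$
|\langle N,A\rangle|\le\nu\|A\|_*\le2\sqrt{r+1}\,\nu e.
$$
Substituting in (15) and multiplying by three gives
$$
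e^2\le\big(12\sqrt{r+1}+\sqrt6\big)\nu e+3\nu^2 .
$$
Suppose that $e>14\sqrt{r+1}\,\nu$. Then $e>19\nu$, and division by $e$ yields
$$
e\le\big(12\sqrt{r+1}+\sqrt6+3/19\big)\nu\le14\sqrt{r+1}\,\nu,
$$
because $r\ge1$. This is a contradiction. ∎

## Appendix F. Proof of Theorem 8

Both examples are first built for a problem on spheres and then transferred to the s-stress. For a symmetric matrix $\Gamma$ and a matrix $V$ with unit rows $v_i$, define
$$
\Phi(V):=\sum_{i\ne l}\big(\Gamma_{il}-\langle v_i,v_l\rangle\big)^2.
$$
Call $V\in\mathbb R^{n_0\times h}$ *isolated* if there is $\epsilon_0>0$ such that $\Phi(V')>\Phi(V)$ for every $V'\in\mathbb R^{n_0\times h}$ with unit rows and $0<\|V'V'^T-VV^T\|\le\epsilon_0$. By compactness, every strict local minimizer of $\Phi$ modulo orthogonal transformations is isolated.

**Lemma 10.** *Let $V\in\mathbb R^{n_0\times h}$ be isolated with $\Phi(V)>0$, and let $V^\circ\in\mathbb R^{n_0\times t}$ have unit rows. Let $p\ge0$ be an integer and let $0<\kappa<1$. Then there exist $n$, a hollow $\Delta\in\mathcal S^n$, a configuration $X\in\mathbb R^{n\times(p+t)}$ and a local minimizer $Z\in\mathbb R^{n\times(p+h)}$ of $F$ with*
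$$
F(X)=\Phi(V^\circ),\qquad F(Z)\ge\kappa\,\Phi(V).
$$
*If $p\ge1$, then $\Delta$ can be taken nonnegative. If $\Gamma$ is positive semidefinite with unit diagonal, then $\Delta$ is an EDM.*

*Proof.* Choose affinely independent points $b_0,\dots,b_p\in\mathbb R^p$ and any points $a_1,\dots,a_{n_0}\in\mathbb R^p$. The objects are $n_0$ ordinary points and $M$ copies of each of $p+1$ anchors. Set
$$
\Delta=\begin{cases}\|b_j-b_{j'}\|^2&\text{between copies of anchors }j\text{ and }j',\\ \|b_j-a_i\|^2+1&\text{between a copy of anchor }j\text{ and point }i,\\ \|a_i-a_l\|^2+2-2\Gamma_{il}&\text{between points }i\ne l.\end{cases}
$$
If $p\ge1$, taking the $a_i$ far apart makes $\Delta$ nonnegative.

Given unit vectors $v_i'$, place the copies of anchor $j$ at $(b_j,0)$ and point $i$ at $(a_i,v_i')$. The s-stress of this configuration is $\Phi(V')$. The choice $V'=V^\circ$ defines $X$. If $\Gamma$ is the Gram matrix of unit vectors, choosing those vectors shows that $\Delta$ is an EDM.

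Let $D_0$ be the EDM of the points $(a_i,v_i)$. Fix $0<\epsilon\le\min\{\epsilon_0,(1-\sqrt\kappa)\sqrt{\Phi(V)}\}$. Consider the closed set of configurations in $\mathbb R^{p+h}$ whose ordinary points have an EDM within distance $2\epsilon$ of $D_0$. Since $F$ is coercive modulo translations, it has a minimizer $Z_M$ on this set. Comparison with $V'=V$, and the triangle inequality on the block of ordinary points, give
$$
\kappa\,\Phi(V)\le\big(\sqrt{\Phi(V)}-\epsilon\big)^2\le F(Z_M)\le\Phi(V).
$$

It remains to show that the constraint is inactive for some $M$. Suppose that it is active for every $M$. Keep the ordinary points and one copy of each anchor, chosen uniformly and independently. Each pair that involves an anchor is kept with probability at most $1/M$. For some choice, the retained pairs of this kind therefore contribute at most $\Phi(V)/M$ to $F(Z_M)$.

After translation, these subconfigurations are bounded. A subsequence converges to a configuration in which all distances that involve an anchor are exact. After a rigid motion, its anchors are $(b_j,0)$. Affine independence then forces its ordinary points to be $(a_i,v_i')$ with $\|v_i'\|=1$. In the limit,
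$$
\|V'V'^T-VV^T\|=\epsilon,\qquad\Phi(V')\le\Phi(V),
$$
which contradicts the assumption that $V$ is isolated. Thus some $Z_M$ is an unconstrained local minimizer. ∎

**Part (a).** Take $n_0=3$, $h=2$, $t=1$, $p=r-1$ and $\Gamma=(1-\eta)\mathbf 1\mathbf 1^T+\eta I$. Let $V$ consist of three unit vectors at mutual angles $2\pi/3$.

Near $V$, a configuration is described up to rotation by three angles with $\omega_1+\omega_2+\omega_3=2\pi$. In these coordinates,
$$
\Phi=2\sum_{j=1}^3\psi(\omega_j),\qquad\psi(\omega):=(1-\eta-\cos\omega)^2 .
$$
Since $\psi''(2\pi/3)=\frac32-(\frac32-\eta)=\eta>0$, the function $\psi$ is strictly convex near $2\pi/3$. Jensen's inequality shows that $V$ is isolated.

We have $\Phi(V)=6(\frac32-\eta)^2>6$, whereas $V^\circ=\mathbf 1$ gives $\Phi(V^\circ)=6\eta^2$. Lemma 10 with $\kappa=6/\Phi(V)$ completes the proof.

**Part (b).** Take $t=\min\{r-1,m\}$, $h=t+m$ and $p=r-t\ge1$. Index $n_0=2ht$ points by triples $(a,s,j)\in\{1,\dots,h\}\times\{\pm1\}\times\{1,\dots,t\}$. Let the corresponding rows of $V$ and $V^\circ$ be $se_a\in\mathbb R^h$ and $e_j\in\mathbb R^t$, where $e_a$ and $e_j$ are standard basis vectors. The configuration $\{\pm e_a\}$ was used by O'Carroll et al. (2022) to construct spurious minima for the factored Max-Cut relaxation.

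We have $V^TV=2tI$, $V^{\circ T}V^\circ=2hI$ and $V^TV^\circ=0$. Let $P$ and $P^\circ$ be the orthogonal projections onto the column spaces of $V$ and $V^\circ$. Define
$$
\mu:=2(h+t),\qquad G:=h\mu P^\circ+(h-1)\mu P,\qquad\Gamma:=VV^T+G,\qquad W_0:=G-(h-1)\mu I.
$$
Then $W_0V=0$ and $W_0V^\circ=\mu V^\circ$. For any $V'$ with unit rows, the matrix $V'V'^T-VV^T$ is hollow. Consequently,
$$
\Phi(V')-\Phi(V)=\|V'V'^T-VV^T\|^2-2\langle W_0,V'V'^T\rangle. \tag{16}
$$

We first show that $V$ is isolated. By (16) and $W_0V=0$, it is a critical point of $\Phi$ on the product of spheres. The second-order term in a tangent direction $U$ is
$$
\|UV^T+VU^T\|^2-2\langle W_0,UU^T\rangle. \tag{17}
$$
Split each column of $U$ into its even and odd parts in $s$. The matrix $W_0$ preserves this splitting.

- On odd vectors, $W_0$ equals $(h-1)\mu(P-I)\preceq0$.
- On even vectors, $W_0$ equals $h\mu P^\circ-(h-1)\mu I$. Let $u$ be the even part of the $b$-th column. By tangency, $u$ vanishes wherever $a=b$, that is, on two of the $2h$ entries of each block with fixed $j$. Since $P^\circ$ averages over these blocks, the Cauchy–Schwarz inequality gives $\|P^\circ u\|^2\le(1-1/h)\|u\|^2$. Hence $u^TW_0u\le0$.

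Thus (17) is at least $\|UV^T+VU^T\|^2$. As $V$ has full column rank, this vanishes only when $U=VK$ with $K$ skew-symmetric. The Hessian is therefore positive definite transversally to the orbit of $V$, and $V$ is isolated.

Next, (16) gives
$$
\Phi(V)-\Phi(V^\circ)=4ht\mu-4h^2t-4ht^2=4ht(h+t).
$$
Moreover, $\Phi(V)\le\|G\|^2\le(h+t)h^2\mu^2=4h^2(h+t)^3$. Since $h\le2m$ and $h+t\le3m$,
$$
\frac{\Phi(V)-\Phi(V^\circ)}{\Phi(V)}\ge\frac{t}{h(h+t)^2}\ge\gamma:=\frac t{18m^3}.
$$
Lemma 10 with $\kappa=1-\gamma^2$ gives $F(Z)\ge(1-\gamma^2)\Phi(V)\ge(1+\gamma)F(X)$. The dimensions of $X$ and $Z$ are $p+t=r$ and $p+h=r+m$. ∎

## Appendix G. Proof of Theorem 9

Let $X$ be a centered minimizer in dimension $r$. All iterates are centered. The letter $C$ denotes universal constants.

**The starting point.** By (3), Lemma 1 and the optimality of cMDS, the initial configuration $Z_0$ satisfies
$$
F(Z_0)\le4n\|B-Z_0Z_0^T\|^2\le4n\|B-XX^T\|^2\le4n\,\mathrm{OPT}_r .
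$$

**The decrease in one iteration.** The normalization $\|U\|_Z=\varphi$ gives $\|UZ^T\|\le\varphi$ and $\|UU^T\|\le\varphi$. By (4) and Lemma 1(a),
$$
F(Z+sU)/F(Z)=1+a_1s+a_2s^2+a_3s^3+a_4s^4,
$$
with $a_1=-4\langle WZ,U\rangle/\varphi^2\le0$, $|a_2|\le20n$ and $|a_3|+|a_4|\le20n$.

Let $s=\tau/(20n)$. If $U$ violates (5), then $a_1\le-4\tau$, and the ratio is at most $1-2\tau s$. If $U$ violates (6), then $a_2\le-2\tau$, and the ratio is at most $1-\tau s^2$. In both cases it is at most $1-\tau^3/(400n^2)$.

If the algorithm uses all of its iterations, it therefore returns $F(Z)\le F(Z_0)/(4n)\le\mathrm{OPT}_r$.

**Early termination.** It remains to treat a $\tau$-critical $Z$ with $F(Z)>F(X)$. In the notation of Appendix D, $\|E\|\le e\le2\varphi$. Also $\|W\|^2=\varphi^2+\|R\mathbf 1\|^2\le n\varphi^2$. Put $\delta:=n^2\sqrt\tau=\varepsilon/C_0\le1$. We perturb $Z$ and $W$ so that Proposition 4 applies.

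Rotate $Z$ so that its columns are orthogonal. Let $\widetilde Z$ be obtained by setting to zero the columns with $\lambda_j\le\tau\varphi$, and let $\widetilde\lambda_j$ be the eigenvalues of $\widetilde Z^T\widetilde Z$ in increasing order. Let $V$ contain the remaining columns, normalized to unit length.

Condition (5) says that $\|WZ(Z^TZ+\varphi I)^{-1/2}\|\le\tau\varphi$. Hence
$$
\|WV\|^2\le\tau^2\varphi^2(1+1/\tau)\le2\tau\varphi^2 .
$$
Define $\widetilde W:=(I-VV^T)W(I-VV^T)$ and $\widetilde E:=XX^T-\widetilde Z\widetilde Z^T$. Then
$$
\widetilde W\widetilde Z=0,\qquad\|\widetilde W\|\le\sqrt n\,\varphi,\qquad\|W-\widetilde W\|\le2\sqrt\tau\,\varphi,\qquad\|E-\widetilde E\|\le\sqrt n\,\tau\varphi. \tag{18}
$$

We now verify the hypothesis of Proposition 4 for $\widetilde Z$ and $\widetilde W$. If $\sum_{j\le q}\widetilde\lambda_j\ge(q-1)\sqrt n\,\varphi$, it holds with $K_q=0$. Otherwise, (7), (18) and $\lambda_j\le\widetilde\lambda_j+\tau\varphi$ show that it holds with
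$$
K_q=R\circ S_q+6n^{3/2}\sqrt\tau\,\varphi\,I .
$$
In either case, $|K_q|_t\le(\sqrt{1-1/q}+6\delta)\varphi$.

Take $\theta=1$ if $m\ge3$ and $\theta=1.1$ if $m=2$. By (18), replacing $(\widetilde W,\widetilde E)$ by $(W,E)$ changes the left side of (8) by at most $C\delta\varphi^2$. The denominators in (8) are at least one, so
$$
2\langle R,A\rangle-\theta e^2\le\Big(\max_{1\le t\le r}\frac{\theta(1-1/q)}{\theta^2(q-1)^2-tq}+C\delta\Big)F(Z).
$$

For $m\ge3$, the computation in Appendix D gives
$$
F(X)\ge\Big(1-\frac1{m^2-3}-C\delta\Big)F(Z).
$$
This implies $F(Z)\le(\alpha_m+\varepsilon)F(X)$ when $C_0$ is large enough. For $m=2$, inequality (14) holds with $0.4+C\delta$ in place of $0.4$. The contradiction obtained there persists if $C\delta\le0.01$, so $F(Z)\le3F(X)$. ∎
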